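\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\vc}[1]{\bm{#1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HR}{\ell^{\mathrm{HR}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Spatial tail dependence from bivariate margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models for spatial extremes are usually fitted and checked on pairs of locations, and then applied to events that involve a whole region. For the Brown--Resnick model, this extrapolation is shown to be valid up to a universal factor in the variogram. Every stable tail dependence function that has the bivariate margins of the model with variogram $\gamma$ lies between those of the models with variograms $\gamma/28$ and $28\gamma$. This holds for any number of locations and any thresholds, without assumptions on the higher-order margins. The bounds are stable under errors in the pairs, and they extend to simultaneous exceedances and areal totals. Among power variograms, the pairs determine the process exactly if and only if it is the Smith model. In contrast, logistic pairs with parameter $\theta$ allow the extremal coefficient of $d$ locations to have any order between $(\log d)^\theta$ and $d^\theta$.
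\end{abstract}

\noindent\textbf{Keywords:} areal extremes; Brown--Resnick process; Hellinger transform; pairwise inference; stable tail dependence function; stochastic ordering

\section{Introduction}

The events that matter in spatial extreme-value analysis involve many locations: a design level is exceeded somewhere along a coast, all sites of a network fail together, or the rainfall over a catchment is too large. Inference, on the other hand, often rests on two locations at a time. This is true of the pairwise likelihood of \citet{padoan} and of the rank-based M-estimator of \citet{ekks}. The model is then checked on pairs as well. If it passes, its higher-order margins are taken on trust.

Little is known that would justify this step. Inequalities between extremal coefficients of different orders are given in \citet{st03}. Bounds on distribution functions and on extreme quantiles in terms of such coefficients can be found in \citet{ss15} and \citet{ysc}. \citet{sbs} exhibit very different max-stable processes with the same pairwise extremal coefficients. In \citet{cs24}, the distributions of \citet{hr89} are shown to be ordered by their parameters, but there both distributions must belong to the model.

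We start from \citet{ekks}, who ask what is lost by passing from $d$-variate to bivariate margins. They compare estimators numerically in the Smith and logistic models and find that little is lost if the $d$-variate model is correct. Their estimator, however, converges to the same limit for all distributions with the same pairs, and no pairwise diagnostic can tell these distributions apart. This leaves a more basic question. If the fitted model is right for every pair, how wrong can it be for the region?

We answer this question for the three models of that paper. Let $\ell^\gamma$ be the stable tail dependence function of a Brown--Resnick process with semi-variogram $\gamma$ at $d$ locations. Our main result is that \emph{every} stable tail dependence function $\ell$ with the same bivariate margins satisfies
\begin{equation}\label{eq:main}
 \ell^{\gamma/28}(\vc x)\le \ell(\vc x)\le \ell^{28\gamma}(\vc x),\qquad \vc x\in[0,\infty)^d .
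\end{equation}
The constant does not depend on $d$, $\gamma$ or $\vc x$. For a power variogram, an arbitrary misspecification of the higher-order margins is therefore no worse than an error by a fixed factor in the range parameter. The same holds, with other constants, for simultaneous exceedances and for areal totals. Some rescaling of $\gamma$ is unavoidable in general, but the Smith process on the plane is determined exactly by its pairs. For logistic pairs, we find the smallest and the largest possible order of the $d$-variate extremal coefficient, and these are exponentially far apart.

The closest results in probability theory concern Gaussian suprema. The majorizing measure theorem of \citet{talagrand} implies that a process with subgaussian increments has a smaller expected supremum than a multiple of the corresponding Gaussian process; see \citet{vh} for a non-centred version. \citet{liu} expresses such suprema through couplings of a distribution on the index set with itself, and we use his functional in the penalized form that also appears in \citet{zadik}. The number $\ell^\gamma(1,\ldots,1)$ is a Wills functional, whose logarithm is characterized up to constants in \citet{mourtada}. The lower bounds in these papers use joint normality, and the extension in \citet{pz} uses another condition on the joint law. No such condition is available here. Moreover, \eqref{eq:main} cannot be obtained from estimates of $\log\ell$ up to a constant factor, since its two sides must meet both at complete dependence and at independence.

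Our lower bound is a second-moment inequality in the spirit of \citet{ce52}, with weights that are outer functions on a half-plane, as in Szeg\H{o}'s prediction theorem. The idea that Fourier decay of increments forces a process to take large values goes back to \citet{berman}. Our upper bound is a multiplicative form of information-theoretic chaining \citep{aav,ztl}. Both bounds turn out to be averages of one concave function with respect to \emph{probability} measures. This is what allows the whole loss to be absorbed in the variogram.

Notation is set up in Section~\ref{sec:background}. Section~\ref{sec:bounds} gives bounds for arbitrary bivariate margins, the comparison theorem and its stability. Section~\ref{sec:models} treats the Brown--Resnick, Smith and logistic models. Appendix~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

\subsection{Multivariate extremes and areal risk}

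Let $\vc X=(X_1,\ldots,X_d)$, $d\ge2$, have continuous margins $F_1,\ldots,F_d$ and stable tail dependence function
\[
 \ell(\vc x)=\lim_{t\downarrow0}t^{-1}\,\Pr[1-F_u(X_u)\le tx_u\text{ for some }u].
\]
The functions that arise in this way are those of the form $\ell(\vc x)=\EE\max_u x_uW_u$, where the \emph{spectral vector} $\vc W$ has nonnegative components with mean one \citep{segers}. The expectation of a function of $\vc W$ that is homogeneous of order one depends on $\ell$ only. For $\vc x\in(0,\infty)^d$ and $\xi\ne0$, put
\[
 R(\vc x)=\EE\min_u x_uW_u,\qquad
 A_\xi(\vc x)=\EE\Big[\Big\{\sum_{u}(x_uW_u)^\xi\Big\}^{1/\xi}\Big],
\]
and let $A_\infty=\ell$ and $A_{-\infty}=R$. The tail copula $R$ describes exceedances at all locations simultaneously. The areal coefficient $A_\xi$ governs the tail of a weighted total of variables with extreme-value index $\xi$ \citep{ct96,fhz}. The case $\xi=0$ corresponds to weighted geometric means and follows by a limit.

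We call a matrix $\gamma$ a variogram if $\gamma_{uv}=\frac12\Var(G_u-G_v)$ for a centred Gaussian vector $\vc G$. The functions generated by $W_u=\exp(G_u-\frac12\Var G_u)$ depend on $\gamma$ only \citep{ksh}, and are denoted by $\ell^\gamma$, $R^\gamma$ and $A_\xi^\gamma$. The bivariate margins of $\ell^\gamma$ are the H\"usler--Reiss functions
\[
 \HR(x,y;\gamma_{uv})=x\,\Phi\Big(\frac a2+\frac1a\log\frac xy\Big)+y\,\Phi\Big(\frac a2+\frac1a\log\frac yx\Big),\qquad a=\sqrt{2\gamma_{uv}},
\]
with $\HR(x,y;0)=\max(x,y)$.

\subsection{Pairwise transforms and couplings}

Let $\ell_{uv}(x,y)=\EE\max(xW_u,yW_v)$ and $R_{uv}(x,y)=x+y-\ell_{uv}(x,y)$. The Hellinger transform of the pair $(u,v)$ is
\[
 h_{uv}(z)=\EE[W_u^zW_v^{1-z}].
\]
For $0<\operatorname{Re}z<1$, the integrand is zero if $W_uW_v=0$. For real $z>1$, it is zero if $W_u=0$ and infinite if $W_u>0=W_v$. For $z<0$ we set $h_{uv}(z)=h_{vu}(1-z)$. By Fubini's theorem,
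\begin{align}
 h_{uv}(z)&=z(1-z)\int_0^\infty R_{uv}(y,1)\,y^{-1-z}\,\diff y, && 0<\operatorname{Re}z<1,\label{eq:h1}\\
 h_{uv}(\lambda)&=\lambda(\lambda-1)\int_0^\infty\{\ell_{uv}(y,1)-1\}\,y^{-1-\lambda}\,\diff y, && \lambda>1.\label{eq:h2}
\end{align}
Like the statistics used in \citet{ekks}, these are integrals of bivariate margins. By Fourier inversion, the values of $h_{uv}$ on $\operatorname{Re}z=\frac12$ determine $\ell_{uv}$. For a H\"usler--Reiss pair,
\begin{equation}\label{eq:hHR}
 h_{uv}(z)=\exp\{z(z-1)\gamma_{uv}\}.
\end{equation}

Functions of vectors and matrices are taken entry-wise, and $\ip{\cdot}{\cdot}$ is the sum of the entry-wise products. For a probability vector $\nu$ on $\{1,\ldots,d\}$, let $\Pi(\nu)$ be the set of probability matrices $P$ with both margins equal to $\nu$. Write $I(P)=\sum_{u,v}P_{uv}\log\{P_{uv}/(\nu_u\nu_v)\}$. For a matrix $c$ with entries in $[0,\infty]$ and zero diagonal, define
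\[
 T_\nu(c)=\min_{P\in\Pi(\nu)}\{I(P)+\ip Pc\}.
\]
This entropic transport cost is nondecreasing and concave in $c$. The diagonal coupling shows that $0\le T_\nu(c)\le\log d$.

\section{Bounds from bivariate margins}\label{sec:bounds}

\subsection{Arbitrary pairs}

Define a probability measure $\mu$ on $\RR$, weights $w_j$ with sum one, and exponents $\lambda_j$ by
\[
 \mu(\diff t)=\frac{\diff t}{2\pi(\frac14+t^2)},\qquad w_j=\frac{3}{4^{j+1}},\qquad \lambda_j=\frac{4^{j+2}-1}{3},\qquad j=0,1,\ldots
\]

\begin{thm}[Pairwise bounds]\label{thm:general}
Let $\ell$ be any $d$-variate stable tail dependence function and let $\vc x\in(0,\infty)^d$.
\begin{itemize}
\item[(i)] For every probability vector $\nu$, with $E(\nu)=\int T_\nu\big(-\log|h(\frac12+it)|\big)\,\mu(\diff t)$,
\[
 \log\ell(\vc x)\ge\ip\nu{\log\vc x}+E(\nu),\qquad \log R(\vc x)\le\ip\nu{\log\vc x}-E(\nu).
\]
\item[(ii)] If $h(\lambda)$ is finite for all $\lambda>1$, then there is a probability vector $\nu$ such that
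\[
 \log\ell(\vc x)\le\ip\nu{\log\vc x}+\sum_{j\ge0}w_j\,T_\nu\big(\tfrac14\log h(\lambda_j)\big).
\]
\end{itemize}
\end{thm}

After maximization over $\nu$, the lower bound on $\ell$ is an equality under independence and under complete dependence. It can also be sharp in between. Let $\vc1=(1,\ldots,1)$ and let the $W_u$ be independent and uniform on $[0,2]$, so that $h_{uv}(\frac12+it)=2/(\frac94+t^2)$ for $u\ne v$. For uniform $\nu$, the lower bound on $\ell(\vc1)$ tends to $2$ as $d\to\infty$, and so does $\ell(\vc1)$. The Chung--Erd\H{o}s bound, which uses only the pairwise extremal coefficients, tends to $3/2$.

\subsection{H\"usler--Reiss pairs}

For H\"usler--Reiss pairs, the two parts of Theorem~\ref{thm:general} match. One-sided conditions are enough for this.

\begin{thm}[Comparison]\label{thm:comparison}
Let $\gamma$ be a symmetric, nonnegative $d\times d$ matrix with zero diagonal. Let $\ell$ and $\ell'$ be stable tail dependence functions, quantities derived from the latter being marked by a prime. Assume that for all $u,v$,
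\begin{itemize}
\item[(C1)] $\ell_{uv}(x,y)\le\HR(x,y;\gamma_{uv})$ for all $x,y>0$;
\item[(C2)] $|h'_{uv}(\frac12+it)|\le\exp\{-K(\frac14+t^2)\gamma_{uv}\}$ for all $t\in\RR$.
\end{itemize}
Then the following inequalities hold on $(0,\infty)^d$.
\begin{itemize}
\item[(i)] If $K=28$, then $\ell\le\ell'$, and $A_\xi\le A'_\xi$ for all $\xi>1$.
\item[(ii)] If $K=4$, then $A_\xi\ge A'_\xi$ for all $0<\xi<1$.
\item[(iii)] If $K=600$, then $R\ge R'$, and $A_\xi\ge A'_\xi$ for all $\xi<0$.
\end{itemize}
\end{thm}

The value $\xi=1$ is omitted because $A_1(\vc x)=\sum_ux_u$ for every model. By \eqref{eq:hHR}, a function with H\"usler--Reiss pairs can play either role in the theorem. Applying it twice gives our main result.

\begin{cor}[Determination up to a factor in the variogram]\label{cor:main}
Let $\gamma$ be a variogram and let $\ell$ be any stable tail dependence function with the bivariate margins of $\ell^\gamma$. Then
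\begin{align*}
 A_\xi^{\gamma/28}&\le A_\xi\le A_\xi^{28\gamma}, && 1<\xi\le\infty,\\
 A_\xi^{4\gamma}&\le A_\xi\le A_\xi^{\gamma/4}, && 0<\xi<1,\\
 A_\xi^{600\gamma}&\le A_\xi\le A_\xi^{\gamma/600}, && -\infty\le\xi<0.
\end{align*}
In particular, \eqref{eq:main} holds.
\end{cor}

A max-stable vector with unit Fr\'echet margins has distribution function $\exp\{-\ell(1/\vc z)\}$. If its pairs are H\"usler--Reiss with variogram $\gamma$, its entire distribution function is thus enclosed between two H\"usler--Reiss ones. The constants have not been optimized and are too large for most design calculations. Their significance is that they do not grow with the number of locations.

\subsection{Approximate pairs}

Data can confirm a bivariate model only up to some error, and (C2) is not preserved under small perturbations. The conclusion \eqref{eq:main} nevertheless survives them.

\begin{thm}[Stability]\label{thm:stability}
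Let $\gamma$ be a variogram, let $0<\eta<1$, and let $\ell$ be a stable tail dependence function such that
\[
 |\ell_{uv}(x,y)-\HR(x,y;\gamma_{uv})|\le\eta,\qquad x,y\in(0,1],\quad u,v\in\{1,\ldots,d\}.
\]
Then, with $\delta=(d\log d)^{1/2}\eta^{1/4}$,
\[
 e^{-6\delta}\,\ell^{\gamma/28}(\vc x)\le\ell(\vc x)\le e^{6\delta}\,\ell^{70\gamma}(\vc x),\qquad\vc x\in[0,\infty)^d.
\]
\end{thm}

A precision that is polynomial in $1/d$ is therefore sufficient. It is also necessary: the function $(1-\eta)\max_ux_u+\eta\sum_ux_u$ satisfies the assumption with $\gamma=0$, and its value at $\vc1$ exceeds $\eta d$. In an application, $\gamma$ is the fitted variogram, and $\eta$ is the largest distance between the fitted and the empirical pairs plus a bound on the sampling error of the latter. See \citet{bcev} for that error in high dimensions.

\section{Spatial models}\label{sec:models}

\subsection{Brown--Resnick and Smith processes}

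Consider the semi-variograms
\begin{equation}\label{eq:power}
 \gamma(\vc s)=(\|V\vc s\|/\rho)^\alpha,\qquad\vc s\in\RR^2,
\end{equation}
where $V$ is an invertible matrix, $\rho>0$ and $0<\alpha\le2$. The case $\alpha=2$ is the model of \citet{smith}. Multiplying $\gamma$ by $K$ replaces $\rho$ by $K^{-1/\alpha}\rho$ and leaves the smoothness and the anisotropy unchanged.

\begin{cor}[Extrapolation from a pairwise fit]\label{cor:fit}
Let a process on $\RR^2$ have a stable tail dependence function at every finite set of locations, with H\"usler--Reiss pairs given by \eqref{eq:power}. Let $\widehat\gamma_n$ be a pointwise consistent estimator of $\gamma$ of the same form. Then for any fixed finite set of locations, observed or not,
\[
 \Pr\big[\ell^{\widehat\gamma_n/29}(\vc x)\le\ell(\vc x)\le\ell^{29\widehat\gamma_n}(\vc x)\text{ for all }\vc x\big]\to1,\qquad n\to\infty.
\]
\end{cor}

The consistency proof of \citet[Theorem~3.1]{ekks} uses the model only through its bivariate margins. Under their other conditions, the corollary therefore applies to the pairwise M-estimator, even if the process is not attracted to a Brown--Resnick process.

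The next theorem says when nothing at all is lost. A max-stable process is called simple if its margins are unit Fr\'echet.

\begin{thm}[Exact determination]\label{thm:smith}
Let $Z$ be the Brown--Resnick process on $\RR^2$ with semi-variogram \eqref{eq:power}.
\begin{itemize}
\item[(i)] If $\alpha=2$, every simple max-stable process with the bivariate margins of $Z$ has the finite-dimensional distributions of $Z$.
\item[(ii)] If $\alpha<2$, there is a stationary simple max-stable process with the bivariate margins of $Z$ but different trivariate margins.
\end{itemize}
\end{thm}

One might hope to replace \eqref{eq:main} by a universal bound on the ratio $\ell/\ell^\gamma$. For general variograms this is impossible, even after a slight rescaling.

\begin{prop}[The variogram must be rescaled]\label{prop:necessary}
There are $K_0>1$ and $c>0$ with the following property. For every $d=3^n$, $n\ge1$, there exist a variogram $\gamma$ and stable tail dependence functions $\ell^+$ and $\ell^-$ with the bivariate margins of $\ell^\gamma$ such that
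\[
 \ell^+(\vc1)\ge d^{c}\,\ell^{K_0\gamma}(\vc1),\qquad \ell^-(\vc1)\le d^{-c}\,\ell^{\gamma/K_0}(\vc1).
\]
\end{prop}

\subsection{Other pairs}

The shape of the bivariate margins is essential. For $0<\chi<1$, let $W_u=B_u/\chi$ with independent Bernoulli$(\chi)$ variables $B_u$. The resulting function has the same pairs as $\chi\max_ux_u+(1-\chi)\sum_ux_u$. Its value at $\vc1$ is at most $1/\chi$, whereas that of the latter exceeds $(1-\chi)d$. One can choose $\chi$ to reproduce the extremal coefficient of any nondegenerate H\"usler--Reiss pair. A plot of pairwise extremal coefficients is therefore not enough to support \eqref{eq:main}; the functions $\ell_{uv}$ have to be checked.

Smoothness of the pairs is not enough either.

\begin{thm}[Logistic pairs]\label{thm:logistic}
Let $0<\theta<1$. There is $c_\theta>0$ such that every $d$-variate stable tail dependence function with $\ell_{uv}(x,y)=(x^{1/\theta}+y^{1/\theta})^\theta$ for all $u\ne v$ satisfies
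\[
 c_\theta(\log d)^\theta\le\ell(\vc1)\le2d^\theta.
\]
For every $d$, there is such a function with $\ell(\vc1)=d^\theta$ and one with $\ell(\vc1)\le\Gamma(1-\theta)(1+\log d)^\theta$.
\end{thm}

Convex combinations give all intermediate values. The lower bound comes from Theorem~\ref{thm:general}(i), which thus has the right order in this model too.

\appendix
\section{Proofs}\label{sec:proofs}

Sums involving a probability vector $\nu$ are restricted to its support. We use Jensen's inequality in the form
\begin{equation}\label{eq:jensen}
 \log\sum_ua_u\ge\sum_u\nu_u\log(a_u/\nu_u),\qquad a_u>0.
\end{equation}
Let $I(U;S)$ denote the mutual information of a random vector $U$ and a random element $S$ with finitely many values. The Donsker--Varadhan inequality implies that, if $g(U,S)$ is integrable,
\begin{equation}\label{eq:DV}
 \EE\,e^{g(U,s)}\le1\text{ for all }s\quad\Longrightarrow\quad\EE\,g(U,S)\le I(U;S).
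\end{equation}
If $h(2)$ is finite, the events $\{W_u>0\}$ coincide almost surely. After conditioning on this event and multiplying $\vc W$ by its probability, we may then assume that all $W_u$ are positive.

\begin{lem}\label{lem:dual}
If $c$ is symmetric, then
\[
 T_\nu(c)=\sup_{\vc b>0}\Big\{2\sum_u\nu_u\log\frac{b_u}{\nu_u}-\log\sum_{u,v}b_ub_ve^{-c_{uv}}\Big\}.
\]
\end{lem}

\begin{proof}
Introduce Lagrange multipliers $\vc f$ and $\vc g$ for the two margins, and let $P$ range over the probability matrices that vanish where $c$ is infinite. This set is compact and convex. The Lagrangian is continuous and convex in $P$ and affine in $(\vc f,\vc g)$. By the minimax theorem and the case of equality in \eqref{eq:jensen},
\[
 T_\nu(c)=\sup_{\vc f,\vc g}\Big\{\ip\nu{\vc f+\vc g}-\log\sum_{u,v}\nu_u\nu_ve^{f_u+g_v-c_{uv}}\Big\}.
\]
The expression in braces is concave and symmetric in $(\vc f,\vc g)$, so we may take $\vc f=\vc g$. Put $b_u=\nu_ue^{f_u}$.
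\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
For $u$ in the support of $\nu$, let $b_u:\RR\to(0,\infty)$ be measurable, with $\log b_u$ bounded and
\begin{equation}\label{eq:norm}
 \sum_{u,v}b_u(t)\,b_v(t)\,|h_{uv}(\tfrac12+it)|=1,\qquad t\in\RR.
\end{equation}
The measure $\mu$ is the harmonic measure of the half-plane $\operatorname{Re}z>\frac12$ at $z=1$. We use two standard facts \citep[Chapters I and II]{garnett}. First, there is a bounded analytic function $B_u$ on this half-plane, the outer function, with
\[
 |B_u(\tfrac12+it)|=b_u(t)\text{ for almost all }t,\qquad B_u(1)=\exp\int\log b_u\,\diff\mu.
\]
Second, a bounded analytic function $F$ is the Poisson integral of its boundary values, so that
\begin{equation}\label{eq:poisson}
 |F(1)|^2\le\int|F(\tfrac12+it)|^2\,\mu(\diff t).
\end{equation}

Let $M=\max_ux_uW_u$. Define
\[
 F(z)=\sum_uB_u(z)\,x_u^{-1/2}\,(x_uW_u/M)^z
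\]
if $M>0$, and $F=0$ otherwise. Since $x_uW_u\le M$, the function $F$ is bounded on the half-plane. On the boundary, $z=\frac12+it$, the maximum cancels:
\[
 M\,|F(z)|^2=\sum_{u,v}B_u(z)\overline{B_v(z)}\,(x_u/x_v)^{it}\,W_u^zW_v^{1-z}.
\]
By \eqref{eq:norm}, the expectation of this expression is at most one. Hence $\EE[MF(1)^2]\le1$ by \eqref{eq:poisson}, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lowl}
 \Big(\sum_uB_u(1)\,x_u^{1/2}\Big)^2=\big(\EE[MF(1)]\big)^2\le\EE M=\ell(\vc x).
\end{equation}

Next let $m=\min_ux_uW_u$. On $\{m>0\}$, the function $F(z)=\sum_uB_u(z)x_u^{-1/2}(x_uW_u/m)^{1-z}$ is bounded on the half-plane, and on the boundary $m|F(z)|^2=|\sum_uB_u(z)x_u^{-it}W_u^{1-z}|^2$. The expectation of the last expression over the whole probability space is again at most one. As $F(1)$ is not random, \eqref{eq:poisson} yields
\begin{equation}\label{eq:upR}
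 R(\vc x)\Big(\sum_uB_u(1)\,x_u^{-1/2}\Big)^2\le1.
\end{equation}

Applying \eqref{eq:jensen} to \eqref{eq:lowl} and \eqref{eq:upR}, we obtain both claims with $E(\nu)$ replaced by
\begin{equation}\label{eq:value}
 \int2\sum_u\nu_u\log\{b_u(t)/\nu_u\}\,\mu(\diff t).
\end{equation}
It remains to choose $\vc b(t)$. Take a dense sequence of positive vectors whose first element is $\nu$. For each $t$, select the first maximizer, among the first $n$ vectors, of the expression in Lemma~\ref{lem:dual} with $c=-\log|h(\frac12+it)|$. Rescale it so that \eqref{eq:norm} holds; this does not change the expression. The resulting functions are measurable, and their logarithms are bounded because $h_{uu}=1$ and $|h_{uv}(\frac12+it)|\le1$. The integrand in \eqref{eq:value} is nonnegative and increases to $T_\nu(-\log|h(\frac12+it)|)$ as $n\to\infty$. Monotone convergence completes the proof.
\end{proof}

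\begin{lem}\label{lem:chain}
Let all $W_u$ be positive and let $h(\lambda)$ be finite for $\lambda>1$. Let $Q$ be a probability measure with density $q(\vc W)>0$ with respect to $\Pr$, such that the variables $Y_u=\log\{W_u/q(\vc W)\}$ are $Q$-integrable. Under $Q$, let $S$ be a random index with law $\nu$, which may depend on $\vc W$. Let $P_0,\ldots,P_{n-1}\in\Pi(\nu)$, and put $I_j=I(P_j)$ for $j<n$ and $I_n=\log d$. Then there are real numbers $y_0,\ldots,y_n$ with $y_n=\EE_QY_S$, $y_0\le I_0$ and
\begin{equation}\label{eq:step}
 \lambda y_{j+1}+(1-\lambda)y_j\le I_{j+1}+\ip{P_j}{\log h(\lambda)},\qquad 0\le j<n,\quad\lambda\in\RR\setminus[0,1].
\end{equation}
If $P_0=\nu\otimes\nu$, then $y_0=\sum_u\nu_u\EE_QY_u$.
\end{lem}

\begin{proof}
Put $S_n=S$ and construct a Markov chain $\vc W\to S_n\to\cdots\to S_0$ in which $(S_{j+1},S_j)$ has law $P_j$. This is possible since all margins equal $\nu$. Let $y_j=\EE_QY_{S_j}$. By the data-processing inequality $I(\vc W;S_j)\le I_j$ for all $j$, and by the Markov property $I(\vc W;(S_{j+1},S_j))=I(\vc W;S_{j+1})$. Moreover,
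\[
 \EE_Q\,e^{Y_u}=1,\qquad\EE_Q\exp\{\lambda Y_u+(1-\lambda)Y_v-\log h_{uv}(\lambda)\}=1.
\]
The two inequalities now follow from \eqref{eq:DV}. If $P_0=\nu\otimes\nu$, then $S_0$ is independent of $\vc W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Take $q=\max_ux_uW_u/\ell(\vc x)$. Let $S$ be the first index at which the maximum is attained and let $\nu$ be its law under $Q$. The $Y_u$ are integrable, since $\EE_Qe^{Y_u}=1$ and $\EE_Qe^{-Y_u}\le\sum_vx_v^2h_{vu}(2)/\ell(\vc x)^2$. As $Y_S=\log\ell(\vc x)-\log x_S$, we have
\[
 y_n=\log\ell(\vc x)-\ip\nu{\log\vc x}.
\]
Let $P_j$ attain $T_\nu(\frac14\log h(\lambda_j))$, and put $\beta_j=w_0+\cdots+w_j=1-4^{-j-1}$. Then $\lambda_j=\beta_{j+1}/w_{j+1}$. Multiplying \eqref{eq:step} at $\lambda=\lambda_j$ by $w_{j+1}=w_j/4$ gives
\[
 \beta_{j+1}y_{j+1}-\beta_jy_j\le w_{j+1}I_{j+1}+w_j\ip{P_j}{\tfrac14\log h(\lambda_j)}.
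\]
Sum over $j<n$ and add $\beta_0y_0\le w_0I_0$ to obtain
\[
 \beta_ny_n\le\sum_{j<n}w_jT_\nu\big(\tfrac14\log h(\lambda_j)\big)+w_n\log d.
\]
Let $n\to\infty$.
\end{proof}

The next lemma compares the two averages in Theorem~\ref{thm:general}. Put $\kappa_j=\lambda_j(\lambda_j-1)/4$.

\begin{lem}\label{lem:concave}
Let $\varphi:[0,\infty)\to[0,\infty)$ be bounded, nondecreasing and concave, with $\varphi(\kappa)\le D\kappa$ for a constant $D$. Let $J=\int_0^\infty\varphi(t^2)\,t^{-2}\,\diff t$. Then
\begin{align}
 \sum_{j\ge0}w_j\,\varphi(\kappa_j)&\le\int\varphi\big(28(\tfrac14+t^2)\big)\,\mu(\diff t),\label{eq:ca}\\
 \sum_{j\in\mathbb Z}4^{-j}\varphi(4^{2j+1})&\le\tfrac53J,\label{eq:cb}\\
 J&\le\pi\int\varphi(\tfrac14+t^2)\,\mu(\diff t)+\tfrac12D.\label{eq:cc}
\end{align}
\end{lem}

\begin{proof}
We have $\varphi(\kappa)=\int\min(\kappa,m)\,\sigma(\diff m)$, where $\sigma((\kappa,\infty))$ is the right derivative of $\varphi$ at $\kappa$. It suffices to prove \eqref{eq:ca} and \eqref{eq:cb} for $\varphi=\min(\cdot,m)$. As functions of $m$, the left-hand sides are then piecewise linear and the right-hand sides concave, so only the break points need to be checked.

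Call the two sides of \eqref{eq:ca} $U(m)$ and $L(m)$. For $m\le\kappa_0=5$, both equal $m$. With $N=4^{n+1}$ we have $\kappa_n=(N-1)(4N-1)/9$. The slope of $U$ on $(\kappa_{n-1},\kappa_n)$ is $4^{-n}$, which gives $U(\kappa_n)-U(\kappa_{n-1})=\frac53(N-1)$ and
\[
 U(\kappa_n)=\tfrac{20}9(N-1)-\tfrac53(n+1)\le\tfrac{10}3\sqrt{\kappa_n}-\tfrac{10}3,\qquad n\ge1.
\]
Further, $L(7)=7$, and for $m>7$,
\[
 L'(m)=\mu\{t:28(\tfrac14+t^2)>m\}=\frac2\pi\arcsin\sqrt{7/m}\ge\frac2\pi\sqrt{7/m}.
\]
Hence $L(m)\ge(4\sqrt7/\pi)\sqrt m+7-28/\pi\ge\frac{10}3\sqrt m-2$ for $m\ge7$. This proves \eqref{eq:ca}.

In \eqref{eq:cb} we have $J=2\sqrt m$, and at $m=4^{2n+1}$ the left-hand side is $\frac53\,4^{n+1}=\frac{10}3\sqrt m$.

Finally, $g(\kappa)=\varphi(\kappa)/\kappa$ is nonincreasing and at most $D$, so that
\[
 \pi\int\varphi(\tfrac14+t^2)\,\mu(\diff t)=\int_0^\infty g(\tfrac14+t^2)\,\diff t\ge\int_0^\infty g\big((\tfrac12+t)^2\big)\,\diff t\ge J-\tfrac12D.\qedhere
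\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
By (C1) and \eqref{eq:h1}--\eqref{eq:hHR},
\begin{equation}\label{eq:C1}
 \log h(\lambda)\le\lambda(\lambda-1)\gamma\quad(\lambda\notin[0,1]),\qquad
 \log h(\xi)\ge-\xi(1-\xi)\gamma\quad(0<\xi<1).
\end{equation}
For any $\nu$, the function $\varphi(\kappa)=T_\nu(\kappa\gamma)$ satisfies the conditions of Lemma~\ref{lem:concave} with $D=\ip{\nu\otimes\nu}\gamma$.

Let $E_1,\ldots,E_d$ be independent standard exponential variables. A minimum of independent exponential variables is exponential, so
\[
 \Gamma(1-1/\xi)\,A_\xi(\vc x)=
 \begin{cases}
 \EE\,\ell(x_1E_1^{-1/\xi},\ldots,x_dE_d^{-1/\xi}),&\xi>1,\\
 \EE\,R(x_1E_1^{-1/\xi},\ldots,x_dE_d^{-1/\xi}),&\xi<0.
 \end{cases}
\]
In (i) and (iii) we thus need to consider only $\ell$ and $R$.

\emph{Part (i).} Take $\nu$ from Theorem~\ref{thm:general}(ii) for $\ell$. Using in turn \eqref{eq:C1}, \eqref{eq:ca}, and (C2) together with Theorem~\ref{thm:general}(i) for $\ell'$, we find
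\[
 \log\ell(\vc x)-\ip\nu{\log\vc x}\le\sum_jw_j\varphi(\kappa_j)\le\int\varphi\big(28(\tfrac14+t^2)\big)\,\mu(\diff t)\le\log\ell'(\vc x)-\ip\nu{\log\vc x}.
\]

\emph{Part (ii).} This part is close in spirit to the mutual information bounds of \citet{ho97}. Let $r=(1-\xi)/\xi$, $\Ent(\nu)=-\sum_u\nu_u\log\nu_u$ and
\[
 C(\nu)=\ip\nu{\log\vc x}+\Ent(\nu)/\xi.
\]
We show that $C(\nu)-r\varphi(\xi)$ is at most $\log A_\xi(\vc x)$ for every $\nu$, and at least $\log A'_\xi(\vc x)$ for some $\nu$.

Let $\overline W=\sum_v\nu_vW_v$. H\"older's inequality, the reverse Minkowski inequality with exponent $1-\xi$ for the measure $W_u^\xi\,\diff\Pr$, and \eqref{eq:C1} give
\[
 A_\xi(\vc x)^\xi\ge\sum_ux_u^\xi\,\EE\big[W_u^\xi\,\overline W^{1-\xi}\big]\ge\sum_ux_u^\xi\Big(\sum_v\nu_ve^{-\xi\gamma_{uv}}\Big)^{1-\xi}.
\]
Apply \eqref{eq:jensen} to the outer sum with weights $\nu_u$, and to the inner sum with weights $P_{uv}/\nu_u$, where $P$ attains $\varphi(\xi)$. This gives $\log A_\xi(\vc x)\ge C(\nu)-r\varphi(\xi)$.

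Now let $N=\{\sum_u(x_uW'_u)^\xi\}^{1/\xi}$, let $Q$ have density $q=N/A'_\xi(\vc x)$, and put $Y_u=\log(W'_u/q)$. Under $Q$, let $S$ and $\widetilde S$ be conditionally independent given $\vc W'$, each with probabilities $p_u=(x_uW'_u/N)^\xi$. Let $P$ be their joint law, $\nu$ their marginal law and $\iota=I(\vc W';S)=\Ent(\nu)+\EE_Q\log p_S$. With $\Delta=\log A'_\xi(\vc x)-C(\nu)$, we have
\[
 \EE_QY_S=\Delta+\iota/\xi,\qquad I(\vc W';(S,\widetilde S))=2\iota-I(P),\qquad I(P)\le\iota.
\]
Apply \eqref{eq:DV} to $Y_u$ and to $\frac12(Y_u+Y_v)+\gamma_{uv}$. The latter is allowed because $h'_{uv}(\frac12)\le e^{-\gamma_{uv}}$ by (C2). We obtain
\[
 \Delta\le-r\iota,\qquad\Delta\le(1-r)\iota-I(P)-\ip P\gamma.
\]
Combining these with weights $\xi$ and $1-\xi$ yields
\[
 \Delta\le-(1-\xi)\{r\iota+I(P)+\ip P\gamma\}\le-r\{I(P)+\xi\ip P\gamma\}\le-r\varphi(\xi).
\]

\emph{Part (iii).} By homogeneity we may assume that $\min_ux_u=x_o=1$ for some index $o$. We use Lemma~\ref{lem:chain} with $q=W_o$. Then $Y_o=0$, and $Y_u$ is integrable as $\EE_Qe^{-Y_u}=h_{ou}(2)$. Let $S$ be the first minimizer of $x_uW_u$ or the index $o$, according to an independent fair coin. Its law $\nu$ has $\nu_o\ge\frac12$. With $y=\EE_QY_S$, Jensen's inequality and $\log\vc x\ge0$ give
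\begin{equation}\label{eq:Rlow}
 \log R(\vc x)\ge\EE_Q\min_u(\log x_u+Y_u)=2\ip\nu{\log\vc x}+2y\ge\ip\nu{\log\vc x}+2y.
\end{equation}

Take $P_0=\nu\otimes\nu$. For $\lambda>1$, we have $-(\lambda-1)\EE_QY_u\le\log h_{ou}(\lambda)\le\lambda(\lambda-1)\gamma_{ou}$. Letting $\lambda\downarrow1$ and using $\nu_o\ge\frac12$, we get $-y_0\le\sum_u\nu_u\gamma_{ou}\le D$.

Put $a_j=1+4^{-j}/3$. Multiplying \eqref{eq:step} at $\lambda=-4^{j+1}a_{j+1}$ by $4^{-j-1}$ and using \eqref{eq:C1} gives
\[
 a_jy_j-a_{j+1}y_{j+1}\le4^{-j-1}I_{j+1}+4^{j+1}a_ja_{j+1}\ip{P_j}\gamma.
\]
For $j\ge1$, let $P_j$ attain $\varphi(a_1^24^{2j+1})$. Sum over $j<n$ and let $n\to\infty$. Since $a_0=\frac43$ and $a_1=\frac{13}{12}$, inequality \eqref{eq:cb} for $\varphi(a_1^2\,\cdot)$ yields
\begin{equation}\label{eq:ylow}
 -y\le\tfrac43D+\tfrac{52}9D+\sum_{j\ge1}4^{-j}\varphi(a_1^24^{2j+1})\le8D+2J.
\end{equation}

Let $G=\ip\nu{\log\vc x}-\log R'(\vc x)$. For all $u,v$ we have $R'(\vc x)\le\sqrt{x_ux_v}\,h'_{uv}(\frac12)$. Averaging the logarithms over $\nu\otimes\nu$ gives $KD\le4G$. By Theorem~\ref{thm:general}(i), (C2) and \eqref{eq:cc} for $\varphi(K\,\cdot)$,
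\[
 \sqrt K\,J\le\pi G+\tfrac12KD\le(\pi+2)G.
\]
For $K=600$, it follows that $16D+4J\le\{64/K+4(\pi+2)/\sqrt K\}\,G\le G$. Together with \eqref{eq:Rlow} and \eqref{eq:ylow}, this shows that $R(\vc x)\ge R'(\vc x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
By continuity we may take $\vc x\in(0,\infty)^d$. We begin with the lower bound. For $y\le1$, both $R_{uv}(y,1)$ and $R_{uv}(1,y)$ differ from their H\"usler--Reiss counterparts by at most $\min(y,\eta)$. Write $\kappa=\frac14+t^2$. By \eqref{eq:h1} and homogeneity,
\[
 |h_{uv}(\tfrac12+it)|\le e^{-\kappa\gamma_{uv}}+2\kappa\int_0^1\min(y,\eta)\,y^{-3/2}\,\diff y\le e^{-\kappa\gamma_{uv}}+8\kappa\sqrt\eta.
\]
For positive $\vc b$ we have $(\sum_ub_u)^2\le d\sum_{u,v}b_ub_ve^{-\kappa\gamma_{uv}}$. With $\eps=8d\sqrt\eta$, Lemma~\ref{lem:dual} therefore gives
\[
 T_\nu\big(-\log|h(\tfrac12+it)|\big)\ge T_\nu(\kappa\gamma)-\log(1+\eps\kappa).
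\]
Since $\log(1+\eps\kappa)/\kappa$ decreases in $\kappa$,
\[
 \int\log(1+\eps\kappa)\,\mu(\diff t)\le\frac1\pi\int_0^\infty\frac{\log(1+\eps t^2)}{t^2}\,\diff t=\sqrt\eps\le4\delta.
\]
The proof of Theorem~\ref{thm:comparison}(i), applied to $\ell^{\gamma/28}$ and $\ell$, now gives $\ell^{\gamma/28}\le e^{4\delta}\ell$.

For the upper bound, we first modify $\vc W$ so that its ratios are bounded. Let $L=\log(1/\eta)$ and $\tau_{uv}=2\sqrt{L\gamma_{uv}}$, and put
\[
 V_u=\max_ve^{-\tau_{uv}}W_v\ge W_u.
\]
As $\tau$ satisfies the triangle inequality, $V_u\le e^{\tau_{uv}}V_v$. From $(a-b)_+\le a^\lambda b^{1-\lambda}$ for $\lambda\ge1$, we get $\HR(y,1;\gamma_{uv})-1\le y^\lambda e^{\lambda(\lambda-1)\gamma_{uv}}$. At $y=e^{-\tau_{uv}}$ the left-hand side is thus at most $\eta$: it vanishes if $\gamma_{uv}=0$, and otherwise we take $\lambda=\max(1,\sqrt{L/\gamma_{uv}})$. Consequently
\[
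 \EE[V_u-W_u]\le\sum_{v\ne u}\EE(e^{-\tau_{uv}}W_v-W_u)_+\le2(d-1)\eta.
\]
It follows that $\EE(yV_u-V_v)_+$ vanishes for $y\le e^{-\tau_{uv}}$, and that for larger $y$ it is at most $\HR(y,1;\gamma_{uv})-1+2d\eta\,e^{\tau_{uv}}y$. Integrating as in \eqref{eq:h2} and using $\lambda\tau_{uv}\le2\lambda^2\gamma_{uv}+L/2$, we obtain
\[
 \EE[V_u^\lambda V_v^{1-\lambda}]\le e^{\lambda(\lambda-1)\gamma_{uv}}+2d\eta\lambda e^{\lambda\tau_{uv}}\le e^{2\lambda^2\gamma_{uv}}(1+2d\lambda\sqrt\eta),\qquad\lambda>1.
\]

Let $\widetilde\ell$ and $\widetilde h$ be generated by the spectral vector $(V_u/\EE V_u)_u$. Then $\ell\le(1+2d\eta)\widetilde\ell\le e^{2\delta}\widetilde\ell$, because $\log(1+a)\le\sqrt a$. The normalization multiplies the last display by at most $e^{2d\eta\lambda}$. Since $\lambda_j\ge5$,
\[
 \tfrac14\log\widetilde h_{uv}(\lambda_j)\le\tfrac52\kappa_j\gamma_{uv}+d\lambda_j\sqrt\eta.
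\]
As $0\le T_\nu\le\log d$, this implies
\[
 T_\nu\big(\tfrac14\log\widetilde h(\lambda_j)\big)\le T_\nu(\tfrac52\kappa_j\gamma)+\min(d\lambda_j\sqrt\eta,\log d)\le T_\nu(\tfrac52\kappa_j\gamma)+\delta\sqrt{\lambda_j}.
\]
Finally, $\sum_jw_j\sqrt{\lambda_j}\le2\sqrt3<4$. The proof of Theorem~\ref{thm:comparison}(i) gives $\widetilde\ell\le e^{4\delta}\ell^{70\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fit}]
With probability tending to one, $\frac{28}{29}\gamma\le\widehat\gamma_n\le\frac{29}{28}\gamma$ at the finitely many lags involved. On this event, apply Theorem~\ref{thm:comparison}(i) to $(\ell^{\widehat\gamma_n/29},\ell)$ with the matrix $\widehat\gamma_n/29$, and to $(\ell,\ell^{29\widehat\gamma_n})$ with the matrix $\gamma$.
\end{proof}

The next two proofs use a classical example of pairwise independence. For $\eps\in\{-1,0,1\}$, let $\mathcal N_\eps$ be the law on $\RR^3$ with density $1+\eps\operatorname{sign}(z_1z_2z_3)$ with respect to the standard normal law. Its bivariate margins are standard normal. If $\vc N\sim\mathcal N_\eps$, then
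\begin{equation}\label{eq:triple}
 \EE\,e^{\ip{\vc b}{\vc N}}=e^{\|\vc b\|^2/2}\Big[1+\eps\prod_{i=1}^3\{2\Phi(b_i)-1\}\Big],\qquad
 \Pr[\max_iN_i\le y]=\Phi(y)^3-\eps\,\Phi(-|y|)^3.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:smith}]
\emph{Part (i).} The restriction of the process to $\mathbb Q^2$ has a spectral process $(W_{\vc s})$ \citep{dehaan}. The events $\{W_{\vc s}>0\}$ coincide almost surely. After a change of measure with density $W_{\vc0}$ and division by $W_{\vc0}$, we may assume that $W_{\vc0}=1$. Then $G(\vc s)=\log W_{\vc s}+\gamma(\vc s)$ is centred normal with variance $2\gamma(\vc s)$, since its law is determined by the pair $(\vc0,\vc s)$.

Let $\vc m$ be the midpoint of $\vc s,\vc t\in\mathbb Q^2$ and let $g=\gamma(\vc s-\vc m)$, so that $\gamma(\vc s-\vc t)=4g$. By \eqref{eq:hHR} and H\"older's inequality,
\[
 e^{8g}=\EE[W_{\vc s}^2W_{\vc t}^{-1}]\le\big(\EE[W_{\vc s}^3W_{\vc m}^{-2}]\big)^{2/3}\big(\EE[W_{\vc m}^4W_{\vc t}^{-3}]\big)^{1/3}=(e^{6g})^{2/3}(e^{12g})^{1/3}=e^{8g}.
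\]
Equality forces $e^{-6g}W_{\vc s}^3W_{\vc m}^{-2}=e^{-12g}W_{\vc m}^4W_{\vc t}^{-3}$, that is, $W_{\vc s}W_{\vc t}=e^{-2g}W_{\vc m}^2$ almost surely. By the parallelogram law for the quadratic form $\gamma$, this reads $G(\vc s)+G(\vc t)=2G(\vc m)$. As $G(\vc0)=0$, the function $G$ is almost surely additive on $\mathbb Q^2$. Hence $G(\vc s)=\ip{\vc s}{\vc N}$ for a random vector $\vc N$. Its characteristic function equals $e^{-\gamma}$ on $\mathbb Q^2$ and thus everywhere, so $G$ is Gaussian. The process therefore has the law of $Z$ on $\mathbb Q^2$. Continuity in probability is a property of the pairs, and it extends the conclusion to $\RR^2$.

\emph{Part (ii).} After a linear change of coordinates, $\gamma(\vc s)=\|\vc s\|^\alpha$. Let $k$ be a smooth, nonnegative, radial function supported in the unit disc, with $k(\vc0)>0$. Let $B$ be Gaussian white noise on $\RR^2\times(0,\infty)$ with control measure $\diff\vc y\,\diff r/r$, and put $f_{\vc s}(\vc y,r)=r^{\alpha/2-1}k((\vc s-\vc y)/r)$. The squared $L^2$-norm of $f_{\vc s}-f_{\vc0}$ is finite because $0<\alpha<2$. By scaling, it equals $2\|\vc s\|^\alpha$ once $k$ is suitably normalized. Define
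\[
 G_1(\vc s)=\int_{r\notin[1,2]}(f_{\vc s}-f_{\vc0})\,\diff B,\qquad G_2(\vc s)=\int_{r\in[1,2]}f_{\vc s}\,\diff B.
\]
These fields are independent, $G_1$ has stationary increments, and $G_2$ is stationary with some variance $\sigma^2$. The process $W=\exp(G_1-\frac12\Var G_1)\exp(G_2-\frac12\sigma^2)$ is a spectral process of $Z$.

For $\vc n\in\mathbb Z^2$, let $e_{\vc n}$ be the $L^2$-normalized indicator of $\{\|\vc y-10\vc n\|\le1\}\times[1,2]$, and let $N_{\vc n}=\int e_{\vc n}\,\diff B$. Then $G_2=\sum_{\vc n}a_{\vc n}N_{\vc n}+G_3$, where $G_3$ is independent of the $N_{\vc n}$ and $a_{\vc n}(\vc s)\ge0$ is the inner product of $f_{\vc s}$ and $e_{\vc n}$. This coefficient is positive near $10\vc n$ and vanishes if $\|\vc s-10\vc n\|\ge3$. Each location therefore involves at most one $N_{\vc n}$.

Replace the triples $(N_{(3i,j)},N_{(3i+1,j)},N_{(3i+2,j)})$ by independent vectors with law $\mathcal N_1$, independent of $(G_1,G_3)$. The resulting field $\widetilde G_2$ has the bivariate laws of $G_2$, and its law is invariant under shifts in $30\mathbb Z^2$. With $\vc U$ independent and uniform on $[0,30)^2$, the field $\widetilde G_2(\cdot+\vc U)$ is stationary and still has these bivariate laws. Substitute it for $G_2$ in $W$ to obtain $\widetilde W$. The max-stable process generated by $\widetilde W$ has the pairs of $Z$. It is stationary, as one sees by conditioning on the second factor and using the stationarity of the Brown--Resnick process generated by the first.

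Take $\vc s_i=(10i,0)$ for $i=0,1,2$. By \eqref{eq:triple}, the conditional expectation of $\prod_i\widetilde W(\vc s_i)^{1/3}$ given $\vc U$ is at least $\EE\prod_iW(\vc s_i)^{1/3}$, with strict inequality for $\vc U$ near $\vc0$. The geometric mean is homogeneous of order one, so the two trivariate margins differ.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Index the locations by $\vc u\in\{1,2,3\}^n$ and let $\gamma$ be the Hamming distance. For independent $\vc N^{(1)},\ldots,\vc N^{(n)}$ with law $\mathcal N_\eps$, put $W_{\vc u}=\prod_j\exp(N^{(j)}_{u_j}-\frac12)$. The bivariate laws do not depend on $\eps$, and $\eps=0$ generates $\ell^\gamma$. Let $\ell^\pm$ be generated by $\eps=\pm1$. We have $\EE\max_{\vc u}W_{\vc u}=m_\eps^n$, where $m_{-1}<m_0<m_1$ by \eqref{eq:triple}. Likewise $\ell^{K\gamma}(\vc1)=m(K)^n$, for a continuous function $m$ with $m(1)=m_0$. Choose $K_0>1$ such that $m(K_0)<m_1$ and $m(1/K_0)>m_{-1}$, and then $c>0$ small enough.
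\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
The logistic model, for which $\ell(\vc1)=d^\theta$, has spectral vector $W_u=E_u^{-\theta}/\Gamma(1-\theta)$ with independent standard exponential $E_u$. Hence
\[
 h_{uv}(z)=\Gamma(1-\theta z)\,\Gamma(1-\theta+\theta z)/\Gamma(1-\theta),\qquad u\ne v,\quad0<\operatorname{Re}z<1.
\]
The vector $W_u=\Gamma(1-\theta)H_u^\theta$, with independent $H_u\sim\mathrm{Gamma}(1-\theta)$, has the same transforms and thus the same pairs. It generates a scaled extremal Dirichlet model of \citet{bn17}, and we claim no novelty for this bivariate coincidence. Since $H_u$ is stochastically smaller than $E_u$, Jensen's inequality gives $\EE\max_uW_u\le\Gamma(1-\theta)(1+\log d)^\theta$.

Now let $\ell$ be any function with these pairs. From $\max_uW_u\le yW_1+\sum_{u\ge2}(W_u-yW_1)_+$ for $y\ge1$, we get
\[
 \ell(\vc1)\le y+d\{(1+y^{1/\theta})^\theta-y\}\le y+d\theta y^{1-1/\theta}.
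\]
The choice $y=d^\theta$ gives the upper bound.

By Stirling's formula, $|h_{uv}(\frac12+it)|\le C(1+|t|)e^{-\pi\theta|t|}$ for $u\ne v$ and some $C=C(\theta)\ge1$. For uniform $\nu$, the choice $\vc b=\nu$ in Lemma~\ref{lem:dual} yields
\[
 T_\nu\big(-\log|h(\tfrac12+it)|\big)\ge\min(\log d,\pi\theta|t|)-\log\{2C(1+|t|)\}.
\]
The last term is $\mu$-integrable. With $t_0=\log d/(\pi\theta)$, the integral of the first term is at least
\[
 \theta\int_0^{t_0}\frac{t\,\diff t}{\frac14+t^2}\ge\theta\log(2t_0).
\]
Theorem~\ref{thm:general}(i) now gives the lower bound.
\end{proof}

\renewcommand\refname{REFERENCES}
\end{document}
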